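# Global identifiability of nonlinear directed acyclic graphs with partial excitation is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive networks on a known directed acyclic graph (DAG) whose edge functions are analytic, nonlinear, surjective and zero at the origin. A network is (globally) identifiable if the measurements determine the edge functions for every choice of these functions in the class. We prove that under partial excitation no algorithm decides this property. This holds even for DAGs with six layers and unit delays, in which the sources are excited, all the other nodes are measured, and the vertex-disjoint path condition is satisfied. We also determine the exact degree of unsolvability: the problem is $\Pi^0_1$-complete for polynomial edge functions, and $\Pi^1_1$-complete for entire and for real analytic edge functions. If nonzero linear functions are added to the class, identifiability of the same networks can be decided in polynomial time.

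## I. Introduction

Before the dynamics on the edges of a network can be estimated, one has to choose where to place actuators and sensors. The theory of network identifiability aims to guide this choice by conditions that can be checked on the graph. For linear networks with full excitation or full measurement, this has been achieved. Identifiability for almost all edge dynamics is characterized by vertex-disjoint paths [2]. Identifiability for all edge dynamics, also called global identifiability, is characterized by a graph simplification process that runs in polynomial time [3]. For partial excitation and measurement, there are path-based and algebraic conditions for generic local identifiability [4], [5].

The first results on nonlinear networks suggested that nonlinearity simplifies the problem. When every node of a DAG is excited and no edge is linear, measuring the sinks is necessary and sufficient for global identifiability [6], [7], and a similar statement holds in continuous time [8].

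Vizuete and Hendrickx [1] posed the same question under partial excitation and measurement. They settled it for trees, and reduced it for general DAGs to the case where all the nodes are measured. They also observed that special edge functions can destroy identifiability. After excluding these by a genericity assumption, they proved that vertex-disjoint paths from excited nodes to the in-neighbors of each node are sufficient. The genericity was made precise in [9], where the path condition was also shown not to be necessary for additive networks. These works leave open which DAGs are identifiable in the sense defined in [1], that is, the nonlinear counterpart of [3].

In this work, we show that no condition that an algorithm can check answers this question (Theorem 1). For polynomial edge functions, deciding identifiability is equivalent to the halting problem. For the real analytic class of [1], it is $\Pi^1_1$-complete, so neither identifiability nor its failure has finite certificates in general. The networks in the proof have six layers and satisfy both graph conditions of [1, Theorem 1]. The main step is that one ambiguity between two edges can enforce a whole system of functional equations (Proposition 2). This relies on the exclusion of linear functions: if they are admitted, layered networks have a polynomial-time criterion (Proposition 1). The undecidability concerns global identifiability, and we make no such claim for the generic notion.

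Undecidability is known for other problems with unknown functions, such as differential equations [10], difference equations [11] and network coding [12]. We borrow two classical ways of defining the integers: the Pell equation of Denef [13], and the zeros of the sine, as used by Richardson [14]. The difficulty here is that an instance is only a graph with delays and marked nodes. It contains no coefficients, no known functions and no equalities between edges, so the arithmetic has to be forced by the topology.

## II. Problem formulation

### A. Model class

We use the model of [1]. Let $G$ be a known, weakly connected DAG, and let $\mathcal N_i$ be the set of in-neighbors of the node $i$. The outputs satisfy

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big)+u_i^{k-1},\tag{1}$$

where $k$ is the time and the delays $m_{i,j}$ are known positive integers. The input $u_i$ is arbitrary if $i$ is excited, and zero otherwise. Measuring $i$ reveals $y_i^k$ as a function of the inputs.

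Throughout, $\mathcal O$ is one of three rings of functions $\mathbb R\to\mathbb R$: the polynomials $\mathcal O_{pol}$, the restrictions of entire functions $\mathcal O_{ent}$, or the real analytic functions $\mathcal O_{an}$.

**Definition 1 (Classes of functions).** The class $\mathcal F(\mathcal O)$ consists of the surjective functions $f\in\mathcal O$ that satisfy $f(0)=0$ and are not linear. The three resulting classes are denoted by
$$\mathcal F_{pol}\subset\mathcal F_{ent}\subset\mathcal F_{Z,NL}.$$
For each of them, $\mathcal F^+$ is the union of $\mathcal F$ and the nonzero linear functions.

The class $\mathcal F_{Z,NL}$ is that of [1, Definition 5].

We use two facts without further mention. A product of nonzero analytic functions on $\mathbb R^d$ is nonzero. If $y$ is analytic and nonconstant, $g$ is analytic and $g(y)\equiv0$, then $g\equiv 0$.

### B. Identifiability

An *instance* consists of a DAG, its delays, and the sets of excited and measured nodes.

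**Definition 2 (Identifiability [1]).** An instance is identifiable in a class $\mathcal F$ if any two families of edge functions in $\mathcal F$ that give the same function at every measured node are equal.

**Definition 3 (Layered network).** An instance is a layered network if its nodes are partitioned into layers, each edge goes from one layer to the next, all the delays equal 1, the excited nodes are the sources, and the measured nodes are all the others. Sources may lie in any layer.

In a layered network, all the paths between two given nodes have the same length. Each output therefore depends on at most one sample of each input, and we can omit the time:

$$y_z=u_z\ \text{ for a source } z,\qquad y_i=\sum_{j\in\mathcal N_i}f_{i,j}(y_j)\ \text{ otherwise}.$$

We write $\partial_z$ for $\partial/\partial u_z$. The *path condition* holds if, for every node $i$, there are $|\mathcal N_i|$ vertex-disjoint paths from excited nodes to $\mathcal N_i$. Paths of length zero are allowed.

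A *relation at $i$* is an identity in the inputs

$$\sum_{j\in\mathcal N_i}g_j\big(y_j^{k-m_{i,j}}\big)\equiv0,\tag{2}$$

where the $g_j$ are analytic, vanish at $0$, and are not all zero. Suppose that all the non-source nodes are measured. Then two families with the same measurements have the same outputs at every node. If they differ on an edge entering $i$, their differences form a relation at $i$.

### C. Decision problems

A subset of $\mathbb N$ is $\Pi^0_1$ if its complement is computably enumerable (c.e.). A formula is *arithmetical* if it quantifies only over integers. A set is $\Pi^1_1$ if it is defined by an arithmetical formula preceded by a universal quantifier over integer sequences. Completeness refers to computable many-one reductions. A $\Pi^1_1$-complete set is not arithmetical, so neither it nor its complement is c.e. [15].

We use three classical theorems.

- **Kleene** [15, Ch. 16]. If the complement of $L\subseteq\mathbb N$ is $\Pi^1_1$, there is a decidable predicate $R$ such that $e\in L$ if and only if some $\beta\in\mathbb N^{\mathbb N}$ satisfies $R(e,(\beta_1,\dots,\beta_n))$ for all $n\ge1$.
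- **Davis–Putnam–Robinson–Matiyasevich (DPRM)** [16]. Every c.e. subset of $\mathbb Z^d$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
- **Tarski** [17]. The first-order theory of the ordered field $\mathbb R$ is decidable.

## III. A sufficient condition for identifiability

We first show that the problem is easy for layered networks when linear edges are admitted. The criterion adapts the linear one of [3] to the model (1), and its name comes from the theory of zero forcing [18].

**Definition 4 (Fort).** A fort of a node $i$ is a nonempty set $S$ of unexcited nodes such that:

1. every node of $S\setminus\mathcal N_i$ has an out-neighbor in $S$;
2. no node outside $S\cup\mathcal N_i$ has exactly one out-neighbor in $S$.

**Proposition 1 (Forts).** Let $\mathcal F$ be one of the three classes. Consider an instance in which the sources are excited and all the other nodes are measured, some of them possibly being excited as well.

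1. If no node has a fort, the instance is identifiable in $\mathcal F^+$, and hence in $\mathcal F$.
2. A layered network with a fort is not identifiable in $\mathcal F^+$.
3. The existence of a fort can be tested in polynomial time.

*Proof.* 1) We show, along a topological ordering, that there is no relation at $i$ and that $y_i$ is nonconstant. Suppose that (2) is a relation. Add a fictitious input to each $y_v^\tau$. Let $\lambda_v^\tau$ be the derivative of the left side of (2) with respect to it, evaluated at zero fictitious inputs. The chain rule gives

$$\lambda_v^\tau=\sum_{w:\,v\in\mathcal N_w}\lambda_w^{\tau+m_{w,v}}f'_{w,v}(y_v^\tau)+\epsilon_v^\tau,$$

where $\epsilon_v^\tau=g_v'(y_v^\tau)$ if $v\in\mathcal N_i$ and $\tau=k-m_{i,v}$, and $\epsilon_v^\tau=0$ otherwise.

Let $S$ be the set of nodes $v$ with $\lambda_v^\tau\not\equiv0$ for some $\tau$. These nodes precede $i$. None is excited, since (2) holds for all values of the true inputs. The last $j$ with $g_j\ne0$ belongs to $S$. A node $v\notin\mathcal N_i$ is outside $S$ if it has no out-neighbor in $S$. It is in $S$ if it has exactly one, because $y_v$ is nonconstant by induction. Thus $S$ is a fort, a contradiction.

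Finally, if $y_i$ were constant, then $i$ would be unexcited and the functions $f_{i,j}$ would form a relation at $i$.

2) Let $S$ be a fort of $i$, and take linear functions $f_{w,v}(t)=c_{w,v}t$. Put
$$g_v=\mathbf 1_S(v)-\sum_{w\in S:\,v\in\mathcal N_w}c_{w,v}.$$
By Definition 4, we can choose nonzero slopes such that $g_v=0$ for all $v\notin\mathcal N_i$. The last node of $S$ has $g_v=1$. Summing the equations of the nodes of $S$ gives $\sum_vg_vy_v=0$. Replacing $c_{i,v}$ by $c_{i,v}+\varepsilon g_v$, for a small $\varepsilon\neq0$, therefore changes no output.

3) Fix $i$, and start with the set $U$ of unexcited nodes. Repeatedly remove either a node of $U\setminus\mathcal N_i$ with no out-neighbor in $U$, or a node that is the only out-neighbor in $U$ of some node outside $U\cup\mathcal N_i$. No node of a fort is ever removed, and the final set is either empty or a fort. ∎

By [1, Proposition 3], the first statement extends in $\mathcal F_{Z,NL}$ to every pattern where the sources are excited, the sinks are measured, and each node is excited or measured. It needs no genericity assumption. The second statement fails when linear functions are excluded.

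**Example 1.** Consider the layered network with sources $1,2$ and
$$\mathcal N_3=\{1,2\},\ \ \mathcal N_4=\{1\},\ \ \mathcal N_5=\{2\},\ \ \mathcal N_6=\{3,4\},\ \ \mathcal N_7=\{5\},\ \ \mathcal N_8=\{6,7\}.$$
The set $\{3,\dots,7\}$ is a fort of the node 8, and no other node has one. Since $y_7$ does not depend on $u_1$, a relation at 8 requires $\partial_1y_6\equiv0$. In $\mathcal F_{Z,NL}$, however,
$$\partial_1\partial_2y_6=f''_{6,3}(y_3)f'_{3,1}(u_1)f'_{3,2}(u_2)\not\equiv0.$$
The network is thus identifiable in $\mathcal F_{Z,NL}$.

## IV. Functional equation equivalence

In Example 1, a relation imposes one functional equation on the upstream edges. We now construct networks in which it imposes a prescribed system.

**Definition 5 (Basic system).** A basic system consists of finitely many:

- *signals* $s=\sum_{x\in X_s}a_{s,x}(x)$, where $X_s$ is a given nonempty finite set of real variables;
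- *terms* $T_i=\varphi_i(s_i)$, $i=1,\dots,m$, where $s_i$ is a given signal, possibly shared by several terms;
- equations $\sum_{i\in I}T_i\equiv0$, one for each $I$ in a given nonempty family of nonempty subsets of $\{1,\dots,m\}$.

Every signal appears in some term. A solution over $\mathcal O$ is a choice of all the $a_{s,x}$ and $\varphi_i$ in $\mathcal F(\mathcal O)$ that satisfies the equations.

**Proposition 2 (Simulation of a system).** From a basic system one can compute a layered network, with six layers and satisfying the path condition, with the following property. For each $\mathcal O$, the network is unidentifiable in $\mathcal F(\mathcal O)$ if and only if the system has a solution over $\mathcal O$.

The proof uses two lemmas on layered networks with edge functions in $\mathcal F_{Z,NL}$. Call a non-source node *triangular* if there are an ordering $j_1,\dots,j_r$ of its in-neighbors and sources $z_1,\dots,z_r$ such that each $z_\ell$ has exactly one path to $j_\ell$ and no path to $j_1,\dots,j_{\ell-1}$. These $r$ paths are vertex-disjoint, since an intersection would give a path from some $z_\ell$ to an earlier in-neighbor.

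**Lemma 1 (Triangular nodes).** If $i$ and all its non-source ancestors are triangular, then there is no relation at $i$, and $y_i$ is nonconstant.

*Proof.* By induction, the ancestors of $i$ have nonconstant outputs. The derivative $\partial_{z_\ell}y_{j_\ell}$ is the product of the edge derivatives along one path, so it is nonzero. Applying $\partial_{z_r}$ to (2) gives $g_{j_r}=0$. Applying $\partial_{z_{r-1}}$ then gives $g_{j_{r-1}}=0$, and so on. Taking $g_j=f_{i,j}$ shows that $y_i\not\equiv0$. As $y_i$ vanishes at the origin, it is nonconstant. ∎

In [1, Example 1], proportional outputs cause an ambiguity. The next lemma gives a converse in the presence of a common source. Its use below is in the spirit of [1, Lemma 3].

**Lemma 2 (Common source).** Let the source $o$ be an in-neighbor of both $p$ and $q$, with no other path to either. Suppose that $g(y_p)\equiv\tilde g(y_q)$, where $g,\tilde g$ are analytic and not both constant. Then there is $\gamma\ne0$ such that $\partial_zy_p=\gamma\,\partial_zy_q$ for every source $z\ne o$.

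*Proof.* Both outputs depend on $u_o$, so neither $g$ nor $\tilde g$ is constant. Differentiation gives
$$g'(y_p)f'_{p,o}(u_o)=\tilde g'(y_q)f'_{q,o}(u_o),\qquad g'(y_p)\,\partial_zy_p=\tilde g'(y_q)\,\partial_zy_q.$$
Hence $f'_{q,o}(u_o)\,\partial_zy_p=f'_{p,o}(u_o)\,\partial_zy_q$. The functions $\partial_zy_p$ and $\partial_zy_q$ do not depend on $u_o$. It remains to fix a value of $u_o$ at which $f'_{p,o}f'_{q,o}\neq0$. ∎

*Proof of Proposition 2.* For an equation $I$ and $i\le m$, let $c_i$ denote the node $r_i$ if $i\in I$, and the node $e_i$ otherwise. The network is the following.

| Layer | Sources | Other nodes | In-neighbors |
|---|---|---|---|
| 0 | the variables $x$ | | |
| 1 | $z_1,\dots,z_{m+2}$ | each signal $s$ | $X_s$ |
| 2 | $\alpha_I,\beta_I$ for each $I$ | $r_i$, $i\le m$ | $s_i,\ z_i$ |
| | | $e_i$, $i\le m+2$ | $z_i$ |
| | | $\sigma$ | $z_1,\dots,z_{m+2}$ |
| 3 | $o$ | $p_I$ | $c_1,\dots,c_m,\ e_{m+1},\ \sigma,\ \alpha_I,\ \beta_I$ |
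| | | $q_I$ | $c_1,\dots,c_m,\ e_{m+2},\ \sigma,\ \alpha_I,\ \beta_I$ |
| 4 | | $P$ | all the $p_I$, and $o$ |
| | | $Q$ | all the $q_I$, and $o$ |
| 5 | | $d$ | $P,\ Q$ |

Every non-source node except $d$ is triangular, with its in-neighbors in the listed order. This is clear when all the in-neighbors are sources. In the other cases, we use the following sources:

- for $r_i$: any $x\in X_{s_i}$, then $z_i$;
- for $p_I$: $z_1,\dots,z_{m+2},\alpha_I,\beta_I$;
- for $q_I$: the same list with $z_{m+1}$ and $z_{m+2}$ exchanged;
- for $P$ and $Q$: the $\alpha_I$, then $o$.

For $d$, the paths $o\to P$ and $\alpha_I\to q_I\to Q$ are disjoint. Thus the path condition holds.

*A solution gives an ambiguity.* Set
$$f_{s,x}=a_{s,x},\quad f_{r_i,s_i}=\varphi_i,\quad f_{r_i,z_i}(t)=f_{\sigma,z_i}(t)=t^9.$$
On the edges entering $p_I$, put $t^3+t$ for those from the $r_i$, $2t^3$ for those from the $e_i$ with $i\le m$, and $t^3-t$ for the one from $\sigma$. Put $-t^3$ on each edge $e_{m+2}\to q_I$. Put $t^3$ on all the remaining edges that do not enter $d$. Then

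$$y_{p_I}-y_{q_I}=\sum_{i\in I}y_{r_i}+\sum_{i\le m+2,\ i\notin I}y_{e_i}^3-y_\sigma=\sum_{i\in I}T_i=0.$$

Hence $y_P=y_Q$, and the choices $(t^3,2t^3)$ and $(2t^3,t^3)$ for $(f_{d,P},f_{d,Q})$ give the same measurements.

*An ambiguity gives a solution.* Let $\{f\}$ be a family in $\mathcal F(\mathcal O)$ with the same measurements as another one. By Lemma 1, there is a relation at $d$. We apply Lemma 2 to $P,Q,o$. Fix an equation $I$ and omit the index $I$. For $z\in\{\alpha,\beta\}$ we obtain

$$f'_{P,p}(y_p)\,f'_{p,z}(u_z)=\gamma\, f'_{Q,q}(y_q)\,f'_{q,z}(u_z).\tag{3}$$

These two identities imply
$$f'_{p,\alpha}(u_\alpha)f'_{q,\beta}(u_\beta)=f'_{q,\alpha}(u_\alpha)f'_{p,\beta}(u_\beta).$$
Fixing $u_\beta$ gives $f'_{p,\alpha}=cf'_{q,\alpha}$ with $c\ne0$. Then (3) becomes $c\,f'_{P,p}(y_p)=\gamma f'_{Q,q}(y_q)$.

Since $f_{P,p}$ is not linear, its derivative is not constant, and Lemma 2 applies again, now to $p,q,\alpha$. For some $\gamma_I\neq0$, the function $y_p-\gamma_Iy_q$ thus depends only on $u_\alpha$. Setting $u_\alpha=u_\beta=0$, we get

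$$\sum_{i=1}^m g_i(y_{c_i})+g(y_\sigma)+b(u_{z_{m+1}})+\tilde b(u_{z_{m+2}})\equiv0.\tag{4}$$

Here $g_i=f_{p,c_i}-\gamma_If_{q,c_i}$ and $g=f_{p,\sigma}-\gamma_If_{q,\sigma}$, while $b$ and $\tilde b$ are nonconstant and vanish at $0$.

Write $\zeta_i=f_{\sigma,z_i}$. Applying $\partial_{z_{m+1}}\partial_{z_{m+2}}$ to (4) gives $g''=0$, say $g(t)=-\lambda t$. Applying $\partial_{z_{m+1}}$ gives $b'=\lambda\zeta'_{m+1}$, so $\lambda\ne0$. For $i\in I$, applying $\partial_{z_i}$ gives
$$g_i'(y_{r_i})\,f'_{r_i,z_i}(u_{z_i})=\lambda\,\zeta_i'(u_{z_i}).$$
Differentiating this in a variable of $X_{s_i}$ shows that $g_i''=0$. Therefore
$$g_i(t)=\lambda\kappa_it,\qquad\text{where}\quad \zeta_i=\kappa_if_{r_i,z_i}.$$
The last equality shows that $\kappa_i$ is nonzero and does not depend on the equation $I$.

Finally, setting all the $u_{z_i}$ to zero in (4) yields
$$\sum_{i\in I}\kappa_if_{r_i,s_i}(y_{s_i})\equiv0.$$
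Hence $a_{s,x}=f_{s,x}$ and $\varphi_i=\kappa_if_{r_i,s_i}$ solve the system, where we take $\kappa_i=1$ for a term that is in no equation. ∎

## V. Undecidability for partial excitation and measurement

### A. Superposition systems

We begin by making basic systems more convenient to use.

**Definition 6 (Superposition system).** A superposition system has finitely many unknown functions of two kinds. An *inner* unknown $a$ is attached to one variable $x$, and gives the term $a(x)$. An *outer* unknown $\varphi$ is attached to one *argument* $a_1+\dots+a_k$, which is a sum of $k\ge2$ inner unknowns in distinct variables, and gives the term $\varphi(a_1+\dots+a_k)$. The system is a finite set of homogeneous linear equations in the terms, with integer coefficients.

In a solution over $\mathcal O$, the inner unknowns are surjective functions in $\mathcal O$ that vanish at $0$, and the outer unknowns belong to $\mathcal F(\mathcal O)$.

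**Lemma 3.** From a superposition system one can compute a basic system that is solvable over the same rings $\mathcal O$.

*Proof.* For an inner unknown $a(x)$, create a signal $s_a$ in the variable $x$ and a term $T_a$ on it. For an outer unknown $\varphi(a_1+\dots+a_k)$, create a signal $s_\varphi$ in the same $k$ variables, three terms $T_\varphi,T_\varphi^1,T_\varphi^2$ on it, and the equation

$$T^1_\varphi+T^2_\varphi+T_{a_1}+\dots+T_{a_k}=0.\tag{5}$$

A new term $\bar T$ on the signal of $T$, with the equation $T+\bar T=0$, is a copy of $-T$. By repeating this, we can write each given equation as a sum of distinct copies of the $\pm T_a$ and $\pm T_\varphi$.

Given a solution of the basic system, put $a=T_a$. Equation (5) has the form $h(s_\varphi)=a_1+\dots+a_k$. A mixed derivative gives $h''=0$, and $h\ne0$ because the right side is nonzero. Thus $s_\varphi$ is a nonzero multiple of $a_1+\dots+a_k$. It follows that $T_\varphi$ is a function in $\mathcal F(\mathcal O)$ of this sum.

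Conversely, given a solution of the superposition system, replace each variable by its ninth power, and take
$$s_a=x^3,\quad T_a=a(s_a^3),\quad s_\varphi=\sum_\ell a_\ell(x_\ell^9),$$
$$T_\varphi=\varphi(s_\varphi),\quad T^1_\varphi=s_\varphi^3,\quad T^2_\varphi=-s_\varphi^3-s_\varphi.$$
All the functions used belong to $\mathcal F(\mathcal O)$. ∎

**Lemma 4.** If $g_1,\dots,g_k\in\mathcal O$ vanish at $0$, there is $B\in\mathcal F(\mathcal O)$ such that $B+g_i\in\mathcal F(\mathcal O)$ for all $i$.

*Proof.* Take $B(t)=t^3\big(1+\sum_ig_i(t)^2\big)$. For $|t|\ge1$ we have $|g_i|\le|B|/2$. Hence $B$ and $B+g_i$ have the sign of $t$ there, and absolute value at least $|t|^3/2$. They are therefore surjective and not linear. ∎

We call the difference of two outer unknowns with the same argument a *free function*. By Lemma 4, it can be any element of $\mathcal O$ that vanishes at $0$.

### B. Ring systems

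Next, we show that superposition systems can express multiplication and the sine.

**Definition 7 (Ring system).** A ring system has finitely many unknowns in $\mathcal O$, all functions of one variable $x$. One of them, $X$, must be surjective. There are finitely many constraints, of three types:

1. a polynomial equation in the unknowns, with integer coefficients;
2. the requirement that an unknown be constant;
3. the requirement that two unknowns $(A,S)$ form a *wave pair*.

The last type means that $A$ is surjective and $S=\eta(A)$, where $\eta$ is a nonzero solution of $\eta''=\mu\eta$. The real number $\mu$ is not prescribed, but it must be the same for all the wave pairs. A solution is *standard* if $A(0)=0$ and $S=\sin(\pi A)$ for every wave pair.

**Proposition 3 (Simulation of arithmetic).** From a ring system one can compute a superposition system such that, for each $\mathcal O$:

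1. if the superposition system has a solution, so does the ring system;
2. if the ring system has a standard solution, the superposition system has a solution.

*Proof.* We use four variables $x,v,w_1,w_2$, and write $f\approx g$ when $f-g$ is constant. At each step, we state what the new equations force and how they can be satisfied.

*Step 1: registers.* Introduce inner unknowns $B_x(x)$, $B_v(v)$, $W_1(w_1)$, $W_2(w_2)$, and put
$$\Omega_0=B_x+B_v,\qquad\Omega=\Omega_0+W_1.$$
A *register* in $x$ is an expression $E=a-B_x$, where $a(x)$ is a new inner unknown. Registers in $v$ are defined likewise. The whole construction uses finitely many registers.

Let $D$ range over the formal sums of at most two registers, including $0$ and $E+E$. The part of $\Omega_0+D$ in $x$ and its part in $v$ are integer combinations of inner unknowns. We set each of them equal to a new inner unknown, and do the same for $-W_2$. Then $\Omega_0+D$, $\Omega+D$ and $\Omega+D\pm W_2$ are valid arguments.

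The registers can be given any values in $\mathcal O$ that vanish at $0$. Indeed, we take $W_1=w_1$ and $W_2=w_2$, and Lemma 4 provides $B_x$ and $B_v$ that make all these inner unknowns surjective.

*Step 2: squares.* Let $U(w_2)$ be a difference of two inner unknowns. For each $D$, introduce free functions $\theta_D,\psi_D,\chi_D$ and the equation

$$\psi_D(\Omega+D+W_2)+\chi_D(\Omega+D-W_2)-2\theta_D(\Omega+D)=U.\tag{6}$$

The pair $(s,t)=(\Omega+D,W_2)$ covers $\mathbb R^2$. Differentiating (6) in $w_1$ gives
$$\psi_D'(s+t)+\chi_D'(s-t)=2\theta_D'(s).$$
The derivative in $t$ shows that $\psi_D''$ and $\chi_D''$ equal the same constant $\kappa_D$. The derivative in $s$ then gives $\theta_D''=\kappa_D$.

At $x=v=w_1=0$, equation (6) says that $U-\kappa_DW_2^2$ is a constant multiple of $W_2$. Hence $\kappa_D=\kappa$ is independent of $D$, and

$$\theta_D(s)=\tfrac12\kappa s^2+\lambda_Ds\tag{7}$$

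for some constants $\lambda_D$. Conversely, any $\kappa$ and $\lambda_D$ are attained by taking $\psi_D=\chi_D=\theta_D$ and $U=\kappa W_2^2$, which Lemma 4 permits.

*Step 3: products up to constants.* Define the *value* of a register $E$ as $\hat E=\kappa E+\lambda_E-\lambda_0$. For registers $E,F$, put
$$M(E,F)=\theta_{E+F}(\Omega+E+F)-\theta_E(\Omega+E)-\theta_F(\Omega+F)+\theta_0(\Omega).$$
With $\delta=\lambda_{E+F}-\lambda_E-\lambda_F+\lambda_0$, formula (7) gives

$$M(E,F)=\kappa EF+\delta\,\Omega+(\lambda_{E+F}-\lambda_E)E+(\lambda_{E+F}-\lambda_F)F.\tag{8}$$

For each pair $E,F$ we impose, with new free functions,
$$M(E,F)=\rho_1(\Omega_0+E+F)-\rho_2(\Omega_0+E)-\rho_3(\Omega_0+F)+\rho_4(\Omega_0).$$
The right side does not depend on $w_1$, so this forces $\delta=0$. Conversely, if $\delta=0$, the equation holds with $(\rho_1,\dots,\rho_4)=(\theta_{E+F},\theta_E,\theta_F,\theta_0)$. Substituting $\delta=0$ in (8), we obtain

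$$\kappa E\approx\hat E,\qquad\kappa M(E,F)\approx\hat E\hat F.\tag{9}$$

Any prescribed values $\hat E\in\mathcal O$ are attained by
$$\kappa=1,\quad \lambda_0=0,\quad \lambda_E=\hat E(0),\quad E=\hat E-\hat E(0),\quad \lambda_{E+F}=\lambda_E+\lambda_F.$$
We always make this choice when proving the second statement.

To exclude $\kappa=0$, take new inner unknowns $a(x),b(v)$, an outer unknown $\nu$, new registers $E_1,E_2,E_3$ in $x$ and $F_1,F_2,F_3$ in $v$, and impose
$$\nu(a+b)=M(E_1,F_1)+M(E_2,F_2)+E_3+F_3.$$
If $\kappa=0$, the right side has zero mixed derivative in $x$ and $v$. Then $\nu$ is linear, which is not allowed. With $\kappa=1$, the equation is satisfied by $(x+v)^3=3x^2\cdot v+3x\cdot v^2+x^3+v^3$.

Every term vanishes at the origin, and $\kappa\neq0$. By (9), we can therefore express as a linear equation any condition $q\approx0$, where $q$ is an integer polynomial of degree at most two in the values of the registers.

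*Step 4: exact equations.* Represent each unknown $A$ of the ring system as the value of a register $E_A$ in $x$. Setting $E_X$ equal to a new inner unknown expresses the surjectivity of $X$. With auxiliary unknowns, all the polynomial equations split into equations $A=1$, $A+B=C$ and $AB=C$. Let $X_1=X$, and let $X_2$ be a new unknown with $X_2\approx X^2$. We use the following translations, where $D_1,D_2$ are new unknowns.

| Constraint | Imposed conditions |
|---|---|
| $A$ is constant | $A\approx0$ |
| $A=1$ | $A\approx0$ and $XA\approx X$ |
| $A+B=C$ | $A+B\approx C$ and $XA+XB\approx XC$ |
| $AB=C$ | $AB\approx C$, $\ D_j\approx X_jA$ and $D_jB\approx X_jC$ for $j=1,2$ |

The first three are equivalences because $X$ is nonconstant. For the last one, write $C=AB+c$ and $D_j=X_jA+c_j$. Then $c_jB\approx cX_j$ for $j=1,2$. If $c\ne0$, the linearly independent functions $1,X,X^2$ would all lie in the span of $1$ and $B$. Hence $c=0$. Conversely, if $AB=C$, we take $X_2=X^2$ and $D_j=X_jA$.

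*Step 5: wave pairs.* Introduce an inner unknown $V(v)$ and a register $Y$ in $v$, shared by all the wave pairs. For each pair $(A,S)$, set $E_A$ and $-E_A$ equal to new inner unknowns. This makes $A$ surjective. With an outer unknown $\Phi$ and a free function $\Psi$, impose

$$\Phi(V+E_A)-(V+E_A)+\Psi(V-E_A)=M(E_S,Y).\tag{10}$$

Put $\Gamma(a,b)=\Phi(b+a)-(b+a)+\Psi(b-a)$. By (9), there is a constant $c$ such that
$$\kappa\,\Gamma(E_A,V)+c=S\,\hat Y.$$
Since $\Gamma_{aa}+\Gamma_{ab}=2\Phi''(b+a)\not\equiv0$, the function $\Gamma$ is not constant. Hence $S$ and $\hat Y$ are both nonzero.

Fixing $v$ with $\hat Y(v)\neq0$ gives $S=\eta_0(E_A)$ for a nonzero analytic function $\eta_0$. In the same way, $\hat Y=\tau(V)$. Thus $\kappa\Gamma(a,b)+c=\eta_0(a)\tau(b)$ on $\mathbb R^2$. From $\Gamma_{aa}=\Gamma_{bb}$ we obtain $\eta_0''=\mu_0\eta_0$, where $\mu_0=\tau''(b)/\tau(b)$ at any point with $\tau(b)\neq0$.

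The function $\tau$ is determined by $\hat Y$ and $V$, so $\mu_0$ is the same for all the pairs. As $A\approx\kappa E_A$, the pair $(A,S)$ is a wave pair with $\mu=\mu_0/\kappa^2$.

Conversely, a standard solution with a wave pair can exist only if $\mathcal O\ne\mathcal O_{pol}$. For such a solution, (10) holds with
$$V=v,\quad\hat Y=2\sin\pi v,\quad\Phi(t)=t+1-\cos\pi t,\quad\Psi(t)=\cos\pi t-1,$$
and $\Phi\in\mathcal F_{ent}$. ∎

### C. Identifiability of DAGs

We can now state the main result.

**Theorem 1 (Undecidability).** The set of identifiable instances is:

1. $\Pi^0_1$-complete for the class $\mathcal F_{pol}$;
2. $\Pi^1_1$-complete for the class $\mathcal F_{ent}$ and for the class $\mathcal F_{Z,NL}$.

Both statements remain true for layered networks with six layers that satisfy the path condition. In particular, identifiability of these networks is undecidable in each of the three classes.

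For the polynomial case, we need a form of the lemma of Denef [13] on the Pell equation. We include its short proof.

**Lemma 5.** Let $X,T,U$ be real polynomials, with $X$ nonconstant and $T^2-(X^2-1)U^2=1$. Then $T,U\in\mathbb Z[X]$.

*Proof.* If $U=0$, then $T=\pm1$. Otherwise, put $U_\pm=XU\pm T$ and $T_\pm=XT\pm(X^2-1)U$. Both pairs $(T_\pm,U_\pm)$ solve the same equation, and
$$U=XU_\pm\mp T_\pm,\qquad T=XT_\pm\mp(X^2-1)U_\pm.$$
Since $U_++U_-=2XU$, one of $U_\pm$ has degree larger than $\deg U$. Since $U_+U_-=U^2-1$, the other is zero or has degree smaller than $\deg U$. We conclude by induction on the degree. ∎

*Proof of Theorem 1.* Proposition 3, Lemma 3 and Proposition 2 associate with each ring system a six-layer network that satisfies the path condition. For each $\mathcal O$,

$$\text{standard solution over }\mathcal O\ \Rightarrow\ \text{unidentifiable in }\mathcal F(\mathcal O)\ \Rightarrow\ \text{solution over }\mathcal O.\tag{11}$$

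We write $A\mid B$ for the equation $B=AH$, where $H$ is a new unknown.

*Hardness for polynomials.* Given an integer polynomial $D(k_1,\dots,k_m)$, consider the ring system with constant unknowns $K_1,\dots,K_m$ and the equations
$$D(K_1,\dots,K_m)=0,\qquad T_j^2-(X^2-1)U_j^2=1,\qquad (X-1)\mid(U_j-K_j),$$
for $j=1,\dots,m$. It has no wave pairs, so all its solutions are standard.

In a solution over $\mathcal O_{pol}$, Lemma 5 gives $U_j\in\mathbb Z[X]$. Evaluation at a complex root of $X-1$ shows that $K_j\in\mathbb Z$. Conversely, take $X=x$. For each $n\ge1$, the Chebyshev polynomials of the first kind of degree $n$ and of the second kind of degree $n-1$ solve the Pell equation with $U(1)=n$. Changing the sign of $U$, or taking $(T,U)=(1,0)$, gives all the other integers.

By (11), the network is unidentifiable in $\mathcal F_{pol}$ exactly when $D$ has an integer zero. By DPRM, identifiability is $\Pi^0_1$-hard.

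*Hardness for entire and analytic functions.* Let $L$ be the complement of a $\Pi^1_1$ set, and let $R$ be given by Kleene's theorem. We first encode the sequence $\beta$ by one real number.

To each finite sequence $s$ of natural numbers, assign a closed rational interval $J_s$. The empty sequence gets $[0,1]$. The extension of $s$ by $j$ gets the image of $[2^{-2j-1},2^{-2j}]$ under the increasing affine map from $[0,1]$ onto $J_s$. The intervals are nested along extensions, and those of distinct sequences of equal length are disjoint. Therefore $e\in L$ if and only if there is $\alpha\in\mathbb R$ such that, for every $n\ge1$, some $s$ of length $n$ satisfies $R(e,s)$ and $\alpha\in J_s$.

Consider the integer tuples $(e,n,k_1,k_2,k_3)$ with $e\geq 0$ and $k_3>0$ such that $[k_1/k_3,k_2/k_3]=J_s$ for some $s$ of length $|n|$ satisfying $R(e,s)$. They form a c.e. set. By DPRM, it is the projection of the integer zeros of a polynomial $D(e,n,k_1,\dots,k_m)$. Put
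$$\Delta_e(n,\alpha,k,r)=D(e,n,k)^2+\big((k_3\alpha-k_1)(k_2-k_3\alpha)-r^2\big)^2.$$
Then

$$e\in L\iff\exists\alpha\in\mathbb R\ \ \forall n\in\mathbb Z\setminus\{0\}\ \ \exists k\in\mathbb Z^m\ \exists r\in\mathbb R:\ \Delta_e(n,\alpha,k,r)=0.\tag{12}$$

Consider the ring system with unknowns $X,S,Z,C$ and $K_j,S_j$ for $0\le j\le m$. We require that $C$ be constant, that $(X,S)$ and all the $(K_j,S_j)$ be wave pairs, and that

$$X(X-1)\mid S,\qquad K_0=X^3,\qquad X\mid K_j,\qquad S\mid S_j\qquad(0\le j\le m),$$
$$S\mid X\,\Delta_e(X,C,K_1,\dots,K_m,Z).$$

Suppose that $e\in L$. Choose $\alpha$ and witnesses $k(n),r(n)$ in (12), and put $k(0)=0$ and $r(0)=0$. An entire function can take prescribed values on any subset of $\mathbb C$ without limit points [19, Theorem 15.13]. For real data, averaging $f(z)$ with $\overline{f(\bar z)}$ makes it real on $\mathbb R$. We can therefore choose $K_1,\dots,K_m,Z\in\mathcal O_{ent}$ with
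$$K_j(n)=k_j(n),\qquad K_j(n+\tfrac12)=n,\qquad Z(n)=r(n)\qquad(n\in\mathbb Z).$$
The second condition makes $K_j$ surjective. Take $X=x$, $C=\alpha$, $K_0=x^3$, $S=\sin\pi x$ and $S_j=\sin\pi K_j$. The complex zeros of $x$, $x(x-1)$ and $\sin\pi x$ are simple and are integers, so all the divisibilities hold in $\mathcal O_{ent}$. This is a standard solution.

Conversely, consider a solution over $\mathcal O_{an}$, with $S=\eta(X)$ and $S_j=\eta_j(K_j)$. Since $X$ takes the values $0$ and $1$, we have $\eta(0)=\eta(1)=0$. Hence $\mu=-\pi^2\ell^2$ for a positive integer $\ell$, and $\eta$ is a nonzero multiple of $\sin(\pi\ell t)$.

At a point where $X=0$, we have $K_j=S_j=0$. Thus $\eta_j(0)=0$, and $\eta_j$ is also a nonzero multiple of $\sin(\pi\ell t)$. The condition $S\mid S_j$ now gives
$$\ell X(x)\in\mathbb Z\ \Rightarrow\ \ell K_j(x)\in\mathbb Z.$$
Taking $j=0$ and $X(x)=1/\ell$ yields $\ell^{-2}\in\mathbb Z$, so $\ell=1$. For an integer $n\ne0$, choose $x$ with $X(x)=n$. Then the $K_j(x)$ are integers, and the last divisibility gives $\Delta_e=0$ at $x$. By (12), $e\in L$.

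An ambiguity in $\mathcal F_{ent}$ is also one in $\mathcal F_{Z,NL}$. By (11), the network is therefore unidentifiable in either class exactly when $e\in L$. This proves $\Pi^1_1$-hardness.

*Upper bounds.* Consider an arbitrary instance. Once the odd degrees of all the polynomials are fixed, the existence of two distinct families in $\mathcal F_{pol}$ with equal measurements is a first-order statement about their real coefficients. It is decidable by Tarski's theorem. Running through all the degrees shows that unidentifiability in $\mathcal F_{pol}$ is c.e.

For the other classes, we code a smooth function by a sequence of rational polynomials $h_n$ such that $|h_{n+1}^{(j)}-h_n^{(j)}|\le2^{-n}$ on $[-n,n]$ for $j\le n$. Every smooth function is the limit of such a sequence. Every such sequence has a smooth limit $f$, which can be evaluated with its derivatives to any precision from the sequence.

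The function $f$ is analytic if and only if, for every $N$, there is an integer $K$ with $|f^{(j)}(q)|\le K^{j+1}j!$ for all $j$ and all rational $q\in[-N,N]$. An analytic $f$ is entire if and only if $|f^{(j)}(0)/j!|^{1/j}\to0$. It is surjective if and only if it is unbounded above and below on $\mathbb Q$. These conditions are arithmetical in the code. So are the validity of a code, the conditions $f(0)=0$ and $f''\not\equiv0$, and the equality of edge functions or of measured functions, which can be tested at rational points.

Definition 2 is thus an arithmetical statement with a universal quantifier over codes, and identifiability is $\Pi^1_1$. The restrictions on the layers and the paths are decidable, so they do not affect the upper bounds. ∎

Theorem 1 also limits what can be computed when designing an experiment.

**Corollary 1.**

1. In each of the three classes, no algorithm computes the least number of excited nodes that makes a given DAG identifiable, even with unit delays and all the nodes measured.
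2. There is no computable function $b$ such that every layered network with $n$ nodes that is unidentifiable in $\mathcal F_{pol}$ has two distinct families of degree at most $b(n)$ with the same measurements.
3. In $\mathcal F_{Z,NL}$, neither the identifiable nor the unidentifiable instances form a c.e. set.

*Proof.* For the first statement, the minimum exists by Proposition 1, since full excitation leaves no fort. Every source must be excited, as otherwise its output is zero and its outgoing edges are arbitrary. For a layered network, the minimum therefore equals the number of sources exactly when the network is identifiable.

For the second statement, such a bound and Tarski's theorem would decide identifiability. The third statement follows from $\Pi^1_1$-completeness. ∎

**Remark 1 (Exceptional functions).** In the networks of Theorem 1, every edge except $f_{d,P}$ and $f_{d,Q}$ is always identifiable. A family for which these two are ambiguous has linearly dependent gradients of $y_P$ and $y_Q$ at every point, although two disjoint paths reach $P$ and $Q$. It is thus among the families excluded by [1, Assumption 2]. The question of describing those families is raised in [1]. By Theorem 1, one cannot decide from the graph whether any of them causes a loss of identifiability.

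## VI. Conclusions

We proved that global identifiability of DAGs with partial excitation is undecidable for surjective nonlinear edge functions that vanish at the origin. It is $\Pi^0_1$-complete for polynomials and $\Pi^1_1$-complete for entire and real analytic functions, already for six-layer networks that satisfy the path condition. The exact conditions known for trees and for full excitation therefore have no checkable extension to all DAGs and all identification patterns. The absence of forts remains available as a polynomial-time sufficient condition, and it is exact for layered networks when linear edges are admitted.

We do not know the smallest number of layers for which the problem is undecidable, or whether it becomes decidable for a bounded number of excited nodes. Our argument for analytic functions also uses surjectivity to reach every integer, and we leave open the complexity of the analytic class without this requirement.
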